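# Functional linear expectile regression from noisy curves: a sharp sampling threshold and tail-dependent minimax rates

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Expectile regression; functional data analysis; measurement error; reproducing kernel Hilbert space.

*MSC 2020:* Primary 62G08; secondary 62C20.

*Abstract:* When predictor curves are observed completely, the slope of a functional linear expectile model can be estimated in a reproducing kernel Hilbert space (RKHS) with optimal prediction error $n^{-2r/(2r+1)}$. In this article, we extend that theorem to curves recorded with noise at $m$ points. At every level $\tau\ne1/2$, the rate remains attainable if and only if $m\gtrsim n^{2r/(2r+1)}/\log n$. Whenever $m/(\log n)^3\to\infty$, the minimax rate is $n^{-2r/(2r+1)}+(m\log n)^{-1}$, and gradient descent on a corrected loss attains it without knowledge of the noise distribution. Below the threshold, this worst-case rate can be beaten by exploiting the tails of the predictor. For elliptical processes with regular tails, a scalar equation determines the minimax rate. The gain is logarithmic for Gaussian processes and polynomial for Student processes.

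## 1. INTRODUCTION

Curves serve as predictors in neuroimaging, meteorology, and many other fields. They are recorded at finitely many locations, usually with error. A rate derived for complete curves therefore leaves open how many measurements each curve needs, and what can be achieved with fewer.

We study these questions for the expectiles of Newey & Powell (1987), which describe the tails of a conditional distribution through an asymmetric squared loss. The model is

$$Y=\int_0^1X(t)\beta_0(t)\,dt+\varepsilon,\tag{1}$$

where the conditional $\tau$th expectile of $\varepsilon$ is zero and $\beta_0$ lies in an RKHS. Building on Cai & Yuan (2012), Liu et al. (2022) obtained the minimax rate $n^{-2r/(2r+1)}$ from $n$ complete curves, where $r$ is an eigenvalue decay exponent. We suppose that the data consist only of $Y_i$ and

$$W_{ij}=X_i(t_j)+\eta_{ij},\qquad i\le n,\quad j\le m,\tag{2}$$

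where $t_j\in[(j-1)/m,j/m]$ and $m$ may depend on $n$. We write $m=\infty$ for complete, noiseless curves.

Later RKHS results for complete curves cover general regularization schemes (Gupta, Sivananthan & Sriperumbudur, 2024) and the Huber loss (Peng, Liu & Lian, 2024). For mean regression with noisy curves, Crambes, Kneip & Sarda (2009) and Sphabmixay (2026) studied common grids. Yan & Yao (2026) found the minimax rate for random locations, which is polynomial in $n$ even for bounded $m$. For quantiles, Kato (2012) obtained optimal rates on fine noiseless grids, and Zhang et al. (2023) proposed a corrected loss for noisy curves. We know of no minimax result for the expectile model under (2).

In this article, we determine the minimax rate under the eigenvalue and kurtosis conditions of Liu et al. (2022), and recover their rate theorem at $m=\infty$. We identify the order of $m$ that is necessary and sufficient to preserve their rate. We then show that, below this threshold, the covariance kernel no longer determines the difficulty of the problem. Noise can conceal a change in the conditional expectile of size $(m\log n)^{-1/2}$, but no larger. Curves with large scores magnify a change in slope beyond that size, so heavier tails give faster rates.

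Several ingredients come from earlier work. Our loss combines the deconvolution kernel of Stefanski & Carroll (1990) with the smoothing and correction idea of Wang, Stefanski & Zhu (2012). High-frequency perturbations are classical in deconvolution lower bounds (Carroll & Hall, 1988; Fan, 1991). The scale $(m\log n)^{-1/2}$ also occurs in estimating a distribution of binomial parameters (Vinayak et al., 2019), and rates governed by regressor tails occur in irregularly identified models (Khan & Tamer, 2010). Our second estimator uses pairwise tests on a net (Birgé, 1983) in median-of-means form (Lugosi & Mendelson, 2020).

Section 2 states the minimax results, and Section 3 describes the algorithms. Section 4 works out examples, and Section 5 discusses limitations. All proofs are in the Appendix.

We write $x\lesssim y$ for an inequality up to a constant that does not depend on $n$ or $m$, and $x\asymp y$ when it holds in both directions. The Fourier transform is $\mathcal Ff(\omega)=\int e^{-i\omega x}f(x)\,dx$, and $G$ is a standard normal variable. Throughout,

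$$a_n=n^{-2r/(2r+1)},\qquad b_n=(m\log n)^{-1}.$$

## 2. THEORETICAL PROPERTIES

We first define the corrected loss and the estimator. We then give lower and upper bounds on the prediction error.

### 2.1. Expectiles and the Corrected Loss

Fix $\tau\in(0,1)$ and put $\tau_*=\min(\tau,1-\tau)$. The expectile loss is $r_\tau(u)=|\tau-1(u<0)|u^2$. Its derivative $\psi(u)=u+(2\tau-1)|u|$ has slopes in $[2\tau_*,2]$, so

$$\tau_*w^2\le r_\tau(u+w)-r_\tau(u)-\psi(u)w\le w^2.\tag{3}$$

Fix an even probability density $k$ such that $\mathcal Fk$ is nonnegative, infinitely differentiable, and supported in $[-1,1]$. For example, $\mathcal Fk$ can be the normalized self-convolution of an even nonnegative bump function. For $h,s\ge0$, define

$$\mathcal Fk_s(\omega)=e^{s\omega^2/2}\mathcal Fk(\omega),\qquad \ell(u,h,s)=\int r_\tau(u+hx)k_s(x)\,dx.$$

Then $\ell(u,0,s)=r_\tau(u)$. Convolving $k_s$ with $N(0,s)$ returns $k$, and hence

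$$E\,\ell(u-h\sqrt s\,G,h,s)=\ell(u,h,0).\tag{4}$$

### 2.2. Reproducing Kernel Hilbert Space

Let $\mathcal H$ be an RKHS with inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$, and continuous kernel $K$, scaled so that $K(t,t)\le1$. Write $K_t=K(t,\cdot)$. The process $X$ is jointly measurable, and $C(s,t)=EX(s)X(t)$ is continuous. For centred $X$, this is the covariance kernel. The prediction error is $\|\hat\beta-\beta_0\|_C^2$, where $\|f\|_C^2=E(\int Xf)^2$.

Subjects are independent and identically distributed (i.i.d.). We use the following assumptions.

- (A1) The eigenvalues of $K^{1/2}CK^{1/2}$ satisfy $v_j\asymp j^{-2r}$.
- (A2) For all $f\in\mathcal L_2$, $E(\int Xf)^4\le\kappa\|f\|_C^4$, where $\kappa\ge3$.
- (A3) $E[\psi(\varepsilon)\mid X]=0$ and $E[\varepsilon^2\mid X]\le\sigma^2$. The $\eta_{ij}$ are i.i.d., centred, independent of the curves and responses, and satisfy $E\eta_{ij}^4\le\sigma^4$.
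- (A4) If $m<\infty$, the RKHSs of $K$ and $C$ are contained in the Sobolev space $\mathcal W_2^1$.

Assumptions A1 and A2 are the two conditions of Liu et al. (2022). Assumption A3 permits discrete and heteroscedastic errors. Assumption A4 controls quadrature error and covers Brownian motion and the Ornstein–Uhlenbeck process. For fixed $K$, $C$, and positive constants $\kappa,\sigma,R$, let $\mathcal P$ be the class of models satisfying A2, A3, and $\|\beta_0\|\le R$.

Following Rice (1984), we estimate $\varsigma^2=E\eta_{ij}^2$ by

$$\hat\varsigma^2=\frac1{2n(m-1)}\sum_{i=1}^n\sum_{j<m}(W_{i,j+1}-W_{ij})^2.$$

Given a tuning parameter $\lambda\asymp a_n$, put $L=\frac1{12}\log(n\lambda)$ and

$$V_i=\frac1m\sum_jW_{ij}K_{t_j},\qquad h(\beta)^2=\frac{(1+\hat\varsigma^2)\|\beta\|^2}{mL},\qquad s(\beta)=\frac{\hat\varsigma^2\sum_j\beta(t_j)^2}{m^2h(\beta)^2},$$

with $s(0)=0$. Note that $0\le s(\beta)\le L$. Our criterion is

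$$F(\beta)=\frac1n\sum_{i=1}^n\ell\big(Y_i-\langle V_i,\beta\rangle,h(\beta),s(\beta)\big)+\lambda\|\beta\|^2.$$

For $m=\infty$, we set $V_i=\int X_i(t)K_t\,dt$ and $h=s=0$. This gives the criterion of Liu et al. (2022), with the squared-norm penalty used in their proof.

The function $F$ need not be convex. We let $\hat\beta_n$ be any point with $\|\nabla F(\hat\beta_n)\|\le\lambda$, and set $\hat\beta_n=0$ if there is none.

### 2.3. Minimax Convergence Properties

We also consider individual elliptical processes $X=SX^\circ$. Here $X^\circ$ is centred Gaussian with covariance $C$, and $S>0$ is independent of $X^\circ$ with $ES^2=1$. Let $\mathcal P_S$ be the class of models with this predictor that satisfy A3 and $\|\beta_0\|\le R$ and have Gaussian measurement errors of a fixed variance $\varsigma^2>0$.

Every standardized linear functional of $X$ has the law of $\zeta=SG$, with $G$ independent of $S$. Put $M(t)=E[\zeta^21(|\zeta|>t)]$ and define $\rho_n$ by

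$$n\rho_n^{2+1/r}\,M\big(\sqrt{b_n}/\rho_n\big)=1.\tag{5}$$

The left side increases continuously from zero to infinity, so the solution is unique. Since $M\le1$ and $M(1)>0$, we have $a_n\le\rho_n^2\lesssim a_n+b_n$.

**Theorem 1 (Minimax lower bounds).** *Let $\tau\ne1/2$. Under Assumption A1, for every sequence $m\ge1$ and for $m=\infty$,*

$$\lim_{a\to0}\liminf_{n\to\infty}\inf_{\tilde\beta}\sup_{P\in\mathcal P}P\{\|\tilde\beta-\beta_0\|_C^2\ge a(a_n+b_n)\}=1.\tag{6}$$

*Moreover, for every law of $S$,*

$$\lim_{a\to0}\liminf_{n\to\infty}\inf_{\tilde\beta}\sup_{P\in\mathcal P_S}P\{\|\tilde\beta-\beta_0\|_C^2\ge a\rho_n^2\}=1.\tag{7}$$

*The infima range over all estimators.*

**Theorem 2 (Minimax upper bound).** *Let $\tau\in(0,1)$ and $\lambda\asymp a_n$. Under Assumptions A1–A4, if $m/(\log n)^3\to\infty$ or $m=\infty$, then*

$$\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P}P\{\|\hat\beta_n-\beta_0\|_C^2\ge A(a_n+b_n)\}=0.$$

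To attain (7), we add two conditions.

- (A5) $E[\zeta^41(|\zeta|>t)]\lesssim t^2M(t)$ uniformly in $t\ge1$.
- (A6) $\sup\{\|f\|_{\mathcal L_2}:\|f\|\le1,\ \|f\|_C\le x\}=o(1/\log(1/x))$ as $x\to0$.

Assumption A5 is a tail version of A2. Assumption A6 is a weak identifiability condition. By Hölder's inequality, it holds for aligned kernels with polynomially decaying eigenvalues. It also holds whenever $\mathcal H$ is contained in the RKHS of $C$, since then $\|f\|_{\mathcal L_2}^2\lesssim\|f\|_C\|f\|$.

**Theorem 3 (Upper bound for elliptical predictors).** *Suppose that A1 and A4–A6 hold and that $n^\gamma\le m<\infty$ for some $\gamma>0$. The estimator $\check\beta_n$ of Section 3.2 satisfies, for some constant $A'$,*

$$\lim_{n\to\infty}\sup_{P\in\mathcal P_S}P\{\|\check\beta_n-\beta_0\|_C^2\ge A'(\rho_n^2+m^{-2})\}=0.$$

For $\tau\ne1/2$ and under the stated conditions, the minimax rate over $\mathcal P$ is therefore $a_n+b_n$. Over $\mathcal P_S$ it is $\rho_n^2$ whenever $m\rho_n\gtrsim1$, and in particular whenever $m\gtrsim n^{r/(2r+1)}$.

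**Corollary 1 (Sampling threshold).** *Let $\tau\ne1/2$ and assume A1 and A4. Prediction error $O_p(n^{-2r/(2r+1)})$ is attainable uniformly over $\mathcal P$ if and only if*

$$m\gtrsim n^{2r/(2r+1)}/\log n.$$

*The same equivalence holds over each $\mathcal P_S$ with $ES^4<\infty$.*

## 3. COMPUTATION

In this section, we show how to compute $\hat\beta_n$ and then define $\check\beta_n$.

### 3.1. Representer Theorem and Gradient Descent

Start from $\beta=0$ and repeat $\beta\leftarrow\beta-e^{-2L}\nabla F(\beta)$ until $\|\nabla F(\beta)\|\le\lambda$.

**Theorem 4 (Representation and termination).** *Under the conditions of Theorem 2, the iteration stops within $n^2$ steps with probability tending to one, uniformly over $\mathcal P$. For finite $m$, every iterate lies in the span of $K_{t_1},\dots,K_{t_m}$.*

Each step thus takes $O(nm+m^2)$ arithmetic operations and $3n$ one-dimensional integrals. The only tuning parameter is $\lambda$, whose order is the same as for complete curves.

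### 3.2. A Tournament Based on Large Scores

The second estimator treats $C$, the law of $S$, and the model constants as known. Its purpose is to identify the minimax rate, and it is not computationally efficient.

Let $I_1$ and $I_2$ be the odd and even grid indices. For each subject, put $V^{(l)}=|I_l|^{-1}\sum_{j\in I_l}W_jK_{t_j}$. Let $\bar\rho=\rho_n+1/m$, and let $\mathcal N$ be a maximal $\bar\rho$-separated subset of $\{\|\beta\|\le R\}$ in $\|\cdot\|_C$. An ellipsoid with semi-axes $O(j^{-r})$ has metric entropy $O(x^{-1/r})$ at scale $x$ (Wainwright, 2019, Chapter 5). Hence $\log|\mathcal N|\lesssim\bar\rho^{-1/r}$.

Fix a sufficiently large constant $A$. For $\beta,\beta'\in\mathcal N$ with $\|\beta'-\beta\|_C\ge A\bar\rho$, set

$$\bar\beta=\frac{\beta+\beta'}2,\qquad g=\frac{A\bar\rho\,(\beta'-\beta)}{\|\beta'-\beta\|_C},\qquad z=\langle V^{(1)},g\rangle,\qquad w=z\,1\big(|z|>\sqrt{Ab_n}\big).$$

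Take $h^2=6\varsigma^2R^2b_n/\gamma$ and $s=\varsigma^2(|I_2|h)^{-2}\sum_{j\in I_2}\bar\beta(t_j)^2$. Each subject contributes

$$\chi=w\,\ell_u\big(Y-\langle V^{(2)},\bar\beta\rangle,h,s\big),$$

where subscripts on $\ell$ denote partial derivatives.

Let $J$ be the smallest odd integer exceeding $8\log|\mathcal N|+\bar\rho^{-1/r}$. Form $J$ disjoint blocks of $\lfloor n/J\rfloor$ subjects. We say that $\beta'$ *beats* $\beta$ if the median of the block averages of $\chi$ is positive. Interchanging $\beta$ and $\beta'$ reverses the sign of $\chi$. Let $\check\beta_n$ be any unbeaten element of $\mathcal N$, or zero if there is none.

## 4. EXAMPLES

With $t=\sqrt{b_n}/\rho_n$, Equation (5) becomes

$$t^{2+1/r}/M(t)=(b_n/a_n)^{1+1/(2r)}.\tag{8}$$

If $b_n/a_n\to\infty$, then $t\to\infty$ and so $\rho_n^2=o(b_n)$. For large $t$, we have $-\log M(t)\asymp t^2$ in the Gaussian case and $-\log M(t)\asymp t$ in the Laplace case. For a Student law with $q$ degrees of freedom, $M(t)\asymp t^{2-q}$. Substituting in (8) gives Table 1. All three elliptical examples satisfy A5.

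TABLE 1: Minimax prediction rates for $\tau\ne1/2$, under the conditions of Theorem 2 (first row) or Theorem 3 (other rows).

| Predictor | Rate |
|---|---|
| Worst case under A2 | $a_n+b_n$ |
| Gaussian, $S=1$ | $a_n+b_n/\log(e+b_n/a_n)$ |
| Laplace, $S^2$ exponential | $a_n+b_n/\log^2(e+b_n/a_n)$ |
| Student, $S^2=(q-2)/\chi_q^2$, $q>4$ | $a_n+n^{-2r/(qr+1)}b_n^{(q-2)r/(qr+1)}$ |

The term $m^{-2}$ is negligible for every $\gamma>0$ in the Gaussian and Laplace rows. In the Student row, we require $\gamma>2r/(qr+2r+2)$.

For instance, let $K(s,t)=C(s,t)=e^{-|s-t|}$, so that $r=2$. The complete-curve rate $n^{-4/5}$ requires $m\gtrsim n^{4/5}/\log n$. At $m\asymp\sqrt n$, the worst-case rate is $n^{-1/2}/\log n$ and the Gaussian rate is $n^{-1/2}/\log^2n$. The Student rate with $q=5$ is $n^{-7/11}(\log n)^{-6/11}$.

## 5. DISCUSSION

We extended the minimax theorem for functional linear expectile regression to noisy curves and found the sampling frequency at which its conclusion fails. Theorem 1 places no restriction on the locations $t_j$, and conditioning extends it to independent random locations. For bounded $m$, the worst-case error at any $\tau\ne1/2$ is thus at least of order $1/\log n$. This contrasts with the polynomial rates for the mean obtained by Yan & Yao (2026).

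Some questions remain open. We have no matching upper bound for $m=O(\log^3n)$, and no efficient algorithm attaining $\rho_n^2$. The order of $\lambda$ depends on $r$. Finally, our least favourable errors are heteroscedastic and have a narrow peak at the expectile. Faster rates may be possible for smooth error densities or for errors independent of $X$.

## APPENDIX

Put $Z=\int X(t)K_t\,dt$ and $T=E(Z\otimes Z)$, so that $\int Xf=\langle Z,f\rangle$ and $\|f\|_C^2=\langle Tf,f\rangle$. The nonzero eigenvalues of $T$ are the $v_j$, with orthonormal eigenvectors $e_j$. Since $\sum_jv_j=E\|Z\|^2<\infty$, we have $r>1/2$. The letter $c$ denotes positive constants, and $n$ is assumed large.

Write $|f|_*=\int(1+x^2)|f(x)|\,dx$. If $\mathcal Ff$ is $C^3$ and supported in $[-3,3]$, the Cauchy–Schwarz inequality and Plancherel's identity give

$$|f|_*\lesssim\|(1+|x|^3)f\|_{\mathcal L_2}\lesssim\|\mathcal Ff\|_{C^3}.\tag{A.1}$$

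***Proof of Theorem 1.*** Let $k^*(x)=k(x)\cos2x$. Its Fourier transform is nonnegative, nonzero, and supported in $1\le|\omega|\le3$. Thus $\int k^*=\int xk^*=0$. From $|x|=\frac2\pi\int_0^\infty(1-\cos\omega x)\omega^{-2}d\omega$, we obtain

$$\int|x|k^*(x)\,dx=-\frac2\pi\int_0^\infty\mathcal Fk^*(\omega)\,\omega^{-2}d\omega<0.$$

The function $\Theta(y)=\int\psi(x-y)k^*(x)\,dx$ is 2-Lipschitz, and $\Theta(0)\ne0$ because $\tau\ne1/2$. Set $c_0=\min(1,|\Theta(0)|/6)$.

**Lemma A1.** *There are $\sigma_0>0$ and laws $Q_{z,h}$, measurable in $z\in\mathbb R$ and $h\in[0,\sigma_0]$, with the following properties.*

1. *$\int\psi(x-z)\,dQ_{z,h}=0$ and $\int(x-z)^2dQ_{z,h}\le\sigma^2$.*
2. *If $h>0$ and $|z|\le c_0h$, then $Q_{z,h}-Q_{0,h}$ has density $\alpha k^*(x/h)/(2h)$ for some $|\alpha|\le1$.*
3. *If $|z|>c_0h$, then $\mathrm{KL}(Q_{z,h}\mid Q_{0,h})\lesssim z^2$, uniformly in $h$.*

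*Proof.* Let $\Pi_h$ have density $k(x/h)/h$, with $\Pi_0$ the point mass at zero. Let $N_\mu=N(\mu,\sigma_0^2)$, and define

$$\Psi(z,\mu)=\int\psi(x-z)\,d(\Pi_h+N_\mu).$$

This function is 4-Lipschitz in $z$ and increases in $\mu$ with slope at least $2\tau_*$. Its root $\mu(z)$ therefore satisfies $|\mu(0)|\lesssim\sigma_0$ and $|\mu(z)-\mu(0)|\le2|z|/\tau_*$.

For $z=0$ and for $c_0h<|z|\le\sigma_0$, take $Q_{z,h}=(\Pi_h+N_{\mu(z)})/2$. By convexity, its divergence from $Q_{0,h}$ is at most $\{\mu(z)-\mu(0)\}^2/(4\sigma_0^2)$.

For $|z|>\sigma_0$, take the normal law with variance $\sigma_0^2$ and expectile $z$. Its mean is $z+O(\sigma_0)$. Since $Q_{0,h}\ge N_{\mu(0)}/2$, the divergence is at most $\log2+O(z^2/\sigma_0^2)=O(z^2/\sigma_0^2)$.

For $0<|z|\le c_0h$, define $Q_{z,h}$ by property 2, with $\alpha=-\Psi(z,\mu(0))/\{h\Theta(z/h)\}$. We have $|\Psi(z,\mu(0))|\le4c_0h$ and $|\Theta(z/h)|\ge4c_0$, so $|\alpha|\le1$. Since $|k^*|\le k$ and $\int k^*=0$, this is a probability law. The choice of $\alpha$ makes its expectile $z$.

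In every case, the second moment about $z$ is $O(\sigma_0^2)$, with a constant depending only on $\tau$ and $k$. A small $\sigma_0$ completes the proof. ∎

We now construct the models. Let $\xi_j=v_j^{-1/2}\int X^\circ e_j$, which are independent standard normal variables, and let $\phi_j(t)=E[\xi_jX^\circ(t)]$. Then $\phi_j(t)^2\le C(t,t)$ and $\int\phi_je_l=\sqrt{v_j}\,1(j=l)$. We use the elliptical predictor $SX^\circ$ and the *sign predictor*

$$X^\circ+(\operatorname{sign}\xi_2-\xi_2)\phi_2,$$

for which we put $S=1$. The sign predictor has covariance $C$ and satisfies A2 with constant 3. Both predictors have the form $X=S(\xi_1\phi_1+X')$, where $S$, $\xi_1$, and $X'$ are independent and $\int X'e_1=0$.

Take $\Delta\in\operatorname{span}\{e_j:j\ge2\}$ with $\|\Delta\|\le R/2$. For a small constant $c_1$, set

$$z_\Delta=\int X\Delta=S\int X'\Delta,\qquad h_S=\frac{c_1\min(S,m^{-1/2})}{\sqrt{\log n}},\qquad b=\frac{R\sqrt{v_1}}2.$$

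Generate $Y=bS\xi_1+Y'$, where $Y'$ has law $Q_{z_\Delta,h_S}$ given $(S,\xi_1,X')$. Use Gaussian measurement errors with $0<3\varsigma^4\le\sigma^4$. By Lemma A1, this model satisfies A3 with $\beta_0=(R/2)e_1+\Delta$.

Define an auxiliary model by replacing $Q_{z_\Delta,h_S}$ with $Q_{0,h_S}$ whenever $|z_\Delta|\le c_0h_S$. For $m=\infty$, nothing changes. For finite $m$, the law of $(S,X',W)$ is unchanged. Given these variables, $bS\xi_1$ is independent of $Y'$ and is normal with variance

$$\frac{b^2S^2}{1+S^2\varsigma^{-2}\sum_j\phi_1(t_j)^2}\ge c\min(S^2,m^{-1})\ge8h_S^2\log n.$$

By (A.1), the convolution of $k^*$ with $N(0,8\log n)$ has $\mathcal L_1$ norm $O(n^{-4}\log^3n)$. Further convolution cannot increase this norm. The original and auxiliary samples are therefore within $o(1)$ in total variation, uniformly in $\Delta$.

Let $\mathcal D$ be a finite set of such perturbations, $2\varrho$-separated in $\|\cdot\|_C$. Apply Fano's inequality to the auxiliary models, with $\Delta=0$ as the reference. Property 3 and data processing give

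$$1-\inf_{\tilde\beta}\max_{\Delta\in\mathcal D}P_\Delta\{\|\tilde\beta-\beta_0\|_C\ge\varrho\}\lesssim\frac{1+n\max_{\mathcal D}E[z_\Delta^21(|z_\Delta|>c_0h_S)]}{\log|\mathcal D|}+o(1).\tag{A.2}$$

To prove (7), take $\varrho=\sqrt a\rho_n$ and $p=\lfloor c\varrho^{-1/r}\rfloor$, which tends to infinity. There are at least $2^{p/8}$ vectors $\vartheta\in\{0,1\}^p$ at mutual Hamming distance at least $p/8$ (Tsybakov, 2008, Lemma 2.9). The corresponding perturbations

$$\Delta=6\varrho p^{-1/2}\sum_{j=1}^p\vartheta_jv_{j+1}^{-1/2}e_{j+1}$$

are $2\varrho$-separated. They satisfy $\|\Delta\|_C\le6\varrho$ and, for small $c$, $\|\Delta\|\le R/2$.

Write $z_\Delta=\|\Delta\|_CSG$ and $t=c_0c_1\sqrt{b_n}/(6\varrho)$. If $|z_\Delta|>c_0h_S$, then $|SG|>t$ or $|G|>t$. Moreover, $E[G^21(|G|>t)]\le M(t)/P(S\ge1)$, and $P(S\ge1)>0$. The expectation in (A.2) is thus $O(\varrho^2M(t))$. For small $a$, we have $t\ge\sqrt{b_n}/\rho_n$. By (5), the right side of (A.2) is $O(a^{1+1/(2r)})+o(1)$, which proves (7).

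For (6), treat separately the indices with $b_n\le a_n$ and those with $b_n>a_n$. For the former, use (7) with $S=1$, since $\rho_n^2\ge a_n$. For the latter, use the sign predictor, $\varrho^2=2ab_n$, and

$$\mathcal D=\big\{yv_2^{-1/2}e_2:\ y\in2\varrho\mathbb Z\cap[0,c_0c_1\sqrt{b_n}]\big\}.$$

Here $|z_\Delta|=y\le c_0h_S$, so the expectation in (A.2) vanishes. Since $|\mathcal D|\gtrsim a^{-1/2}$, (6) follows. ∎

***Proof of Theorem 2.*** Write $\mathbb P_n$ for the sample average and $P$ for expectation over a new subject, with $\hat\varsigma^2$ held fixed. All $O_p$ and $o_p$ terms are uniform over $\mathcal P$ and over $\beta$ and $\Delta$.

Let $I$ be the set of all, odd, or even grid indices, and put $\bar Z_I=|I|^{-1}\sum_{j\in I}X(t_j)K_{t_j}$. We omit $I$ for the full grid. Put $N=V-\bar Z$ and $U=V-Z$.

**Lemma A2.** *Under A4, $E\|\bar Z_I-Z\|^2\lesssim m^{-2}$. Under A1–A4,*

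$$E\|Z\|^4\lesssim1,\qquad E\|U\|^4\lesssim m^{-2},\qquad \hat\varsigma^2-\varsigma^2=O_p(m^{-1}+n^{-1/2}).$$

*Furthermore, with $\|\Delta\|_n^2=\|\Delta\|_C^2+a_n\|\Delta\|^2$,*

$$|(\mathbb P_n-P)\langle Z,\Delta\rangle^2|\le o_p(1)\|\Delta\|_n^2,\qquad|\mathbb P_n\psi(\varepsilon)\langle Z,\Delta\rangle|\le O_p(\sqrt{a_n})\|\Delta\|_n.\tag{A.3}$$

*Proof.* Let $\pi_I$ be the uniform measure on the subgrid minus Lebesgue measure. Its distribution function is uniformly $O(1/m)$, so

$$\Big|\int f\,d\pi_I\Big|\lesssim m^{-1}\|f'\|_{\mathcal L_2}.\tag{A.4}$$

Both $K_0(s,t)=e^{-|s-t|}$ and its pointwise square reproduce $\mathcal W_2^1$. By A4 and the inclusion theorem of Aronszajn (1950), $cK_0-K$ and $cK_0-C$ are nonnegative definite for some $c$. By the Schur product theorem, so is $c^2K_0(s,t)^2-C(s,t)K(s,t)$. Hence (A.4) gives

$$E\|\bar Z_I-Z\|^2=\iint C(s,t)K(s,t)\,d\pi_I\,d\pi_I\lesssim\iint K_0(s,t)^2\,d\pi_I\,d\pi_I\lesssim m^{-2}.$$

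The domination of $C$ also gives $E\{X(s)-X(t)\}^2\lesssim|s-t|$.

By Fatou's lemma, A2 extends to mean-square limits of the variables $\int Xf$, including those involving point evaluations. Expanding in an orthonormal basis then gives $E\|Z'\|^4\le\kappa(E\|Z'\|^2)^2$ for each of

$$Z'=Z,\qquad Z'=\bar Z-Z,\qquad Z'=\tilde Z:=(T+a_n)^{-1/2}Z.$$

Direct expansion gives $E\|N\|^4\le3\sigma^4m^{-2}$. The statistic $\hat\varsigma^2$ is an average of $n$ i.i.d. variables with bounded variance and mean $\varsigma^2+O(1/m)$.

Finally, $E\|\tilde Z\|^2=\sum_jv_j/(v_j+a_n)\lesssim na_n$. With HS denoting the Hilbert–Schmidt norm,

$$E\|(\mathbb P_n-P)\tilde Z\otimes\tilde Z\|_{\rm HS}^2\lesssim na_n^2\to0,\qquad E\|\mathbb P_n\psi(\varepsilon)\tilde Z\|^2\lesssim a_n.$$

Markov's inequality gives (A.3). ∎

**Lemma A3.** *Let $\ell^\circ(u,h,s)=\ell(u,h,s)-r_\tau(u)$. For $h>0$,*

$$\begin{aligned}|\ell^\circ|+|\ell_s|+|\ell_{ss}|&\lesssim e^sh^2,\\ |\ell^\circ_u|+|\ell_h|+|\ell_{us}|+|\ell_{hs}|&\lesssim e^sh,\\ |\ell_{uu}|+|\ell_{uh}|+|\ell_{hh}|&\lesssim e^s.\end{aligned}$$

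*Proof.* By (A.1), $|\partial_s^jk_s|_*\lesssim(1+s)^3e^{s/2}\lesssim e^s$ for $j\le2$. Each $k_s$ has integral one and first moment zero. We may therefore subtract $r_\tau(u)+\psi(u)hx$ from $r_\tau(u+hx)$ in the integrals on the first line, and $\psi(u)$ from $\psi(u+hx)$ in those on the second. All the bounds now follow from (3) and $|\psi'|\le2$. ∎

Put $\delta_n=a_n+b_n$ and $B=e^L$. For $\beta\ne0$, let

$$\Delta=\beta-\beta_0,\qquad\Gamma^2=\|\Delta\|_C^2+\delta_n(1+\|\Delta\|^2).$$

A dot denotes differentiation at $\beta$ in the fixed direction $\Delta$. We will prove that

$$\dot F(\beta)\ge\{c-o_p(1)\}\Gamma^2-O_p(\delta_n).\tag{A.5}$$

By continuity, the inequality then also holds at $\beta=0$.

We work on the event $\hat\varsigma^2\le\sigma^2+1$, whose probability tends to one. There $h(\beta)\asymp\sqrt{b_n}\|\beta\|$ and $h(\beta)\le\|\beta\|/\sqrt m$. Abbreviate $h=h(\beta)$, $s=s(\beta)$, and $u_0=Y-\langle Z,\beta\rangle$. Then $F=F_0+PD+(\mathbb P_n-P)D$, where

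$$F_0=\mathbb P_n\ell(u_0,h,0)+\lambda\|\beta\|^2,\qquad D=\ell(Y-\langle V,\beta\rangle,h,s)-\ell(u_0,h,0).$$

If $m=\infty$, then $D=0$ and only Step 1 is needed.

*Step 1: the convex part.* The integral defining $\ell(u,h,0)$ is jointly convex in $(u,h)\in\mathbb R^2$ and even in $h$. It is therefore nondecreasing in $h\ge0$, and $F_0$ is convex. By (3), $\ell(u,h,0)-r_\tau(u)\asymp h^2$. Using $\|\beta\|^2\ge\|\Delta\|^2/2-R^2$ and then (A.3), we obtain

$$\begin{aligned}\dot F_0(\beta)&\ge F_0(\beta)-F_0(\beta_0)\\&\ge\tau_*\mathbb P_n\langle Z,\Delta\rangle^2-\mathbb P_n\psi(\varepsilon)\langle Z,\Delta\rangle+c\delta_n\|\Delta\|^2-O(\delta_n)\\&\ge\{c-o_p(1)\}\Gamma^2-O_p(\delta_n).\end{aligned}$$

*Step 2: the derivative of $PD$.* Put $u=Y-\langle\bar Z,\beta\rangle$, $y_j=\beta(t_j)/(mh)$, and $y_*=\sqrt{L/m}$. Then $|y_j|\le y_*$ and $|\dot y_j|\le2y_*\|\Delta\|/\|\beta\|$. Averaging over the measurement errors gives

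$$E_\eta\,\ell(Y-\langle V,\beta\rangle,h,s)=\ell(u,h,0)+\int r_\tau(u+hx)d_\beta(x)\,dx,\tag{A.6}$$

where

$$\mathcal Fd_\beta=(e^\Lambda-1)\mathcal Fk,\qquad\Lambda(\omega)=\sum_jp(\omega y_j),\qquad p(x)=\log Ee^{ix\eta}+\hat\varsigma^2x^2/2.$$

By A3, $p$ is $C^4$ with bounded derivatives on a fixed neighbourhood of zero. Also $p(0)=p'(0)=0$ and $p''(0)=\hat\varsigma^2-\varsigma^2$. With $\iota=|\hat\varsigma^2-\varsigma^2|+y_*$, it follows that

$$|p^{(l)}(x)|\lesssim\iota y_*^{2-l}\qquad(|x|\le y_*,\ 0\le l\le4).$$

Consequently, on $[-1,1]$,

$$\|\Lambda\|_{C^3}\lesssim\iota L,\qquad\|\dot\Lambda\|_{C^3}\lesssim\iota L\|\Delta\|/\|\beta\|.$$

Lemma A2 and $L^3/m\to0$ imply $\iota L=o_p(1)$. By (A.1), $|d_\beta|_*=o_p(1)$ and $|\dot d_\beta|_*\le o_p(1)\|\Delta\|/\|\beta\|$.

Both $d_\beta$ and $\dot d_\beta$ have integral and first moment zero. The subtractions used in Lemma A3 therefore bound the derivative of the integral in (A.6) by

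$$o_p(1)\{h|\dot u|+h|\dot h|+h^2\|\Delta\|/\|\beta\|\}.$$

Each of $h$, $|\dot h|$, $h\|\Delta\|/\|\beta\|$, and $(P\dot u^2)^{1/2}$ is $O(\Gamma)$. This term thus contributes $o_p(1)\Gamma^2$.

It remains to differentiate $\ell(u,h,0)-\ell(u_0,h,0)$. With the arguments $(h,0)$ suppressed, the derivative is

$$\{\ell_u(u)-\ell_u(u_0)\}\dot u_0+\{\ell_h(u)-\ell_h(u_0)\}\dot h+\ell_u(u)(\dot u-\dot u_0).$$

By A3, we may replace $\ell_u(u)$ in the last term by $\ell_u(u)-\psi(\varepsilon)$ without changing the expectation. This difference is $O(|u-\varepsilon|+h)$, so its $L_2(P)$ norm is $O(\Gamma)$. By Lemma A2, both $u-u_0$ and $\dot u-\dot u_0$ have $L_2(P)$ norm

$$O\{(1+\|\Delta\|)/m\}=O\big(\Gamma\sqrt{\log n/m}\big)=o(\Gamma).$$

Lemma A3 and the Cauchy–Schwarz inequality now give $|P\dot D|\le o_p(1)\Gamma^2$.

*Step 3: the derivative of $\mathbb G=(\mathbb P_n-P)D$.* We bound $\mathbb G$ and its second derivative, and then interpolate. For $\vartheta=(y,f,\alpha_1,\alpha_2)$ with $|y|\le1$, $\|f\|\le1$, and $\alpha_1,\alpha_2\in[0,1]$, put $x_1=yY-\langle Z,f\rangle$, $x_2=\langle U,f\rangle$, and

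$$D_\vartheta=\ell(x_1-x_2,\alpha_1m^{-1/2},\alpha_2L)-\ell(x_1,\alpha_1m^{-1/2},0).$$

Since $\ell$ is homogeneous of degree two in $(u,h)$,

$$|\mathbb G(\beta)|\le(1+\|\beta\|)^2\,\Xi,\qquad\Xi=\sup_\vartheta|(\mathbb P_n-P)D_\vartheta|.$$

By Lemma A3, the partial derivatives of $D_\vartheta$ in $x_1,x_2,\alpha_1,\alpha_2$ are bounded, respectively and up to constants, by

$$\|U\|+Bm^{-1/2},\qquad|Y|+\|Z\|+\|U\|+Bm^{-1/2},\qquad B/m,\qquad BL/m.$$

Multiplying the four linear forms by these bounds defines a linear map $H$ into $\mathbb R^4$. It satisfies $|D_\vartheta-D_{\vartheta'}|\lesssim|H(\vartheta-\vartheta')|$ and

$$\|H\|_{\rm HS}\lesssim BL(\|U\|+m^{-1/2})(1+|Y|+\|Z\|+\|U\|).$$

Since $E[Y^2\mid X,\eta]\lesssim1+\|Z\|^2$, Lemma A2 gives $E\|H\|_{\rm HS}^2\lesssim B^2L^2/m$. Note that $D_0=0$. Gaussian symmetrization and the Sudakov–Fernique comparison (Wainwright, 2019, Chapters 4 and 5) give, for independent standard normal vectors $G_i\in\mathbb R^4$,

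$$E\Xi\lesssim\frac1nE\Big\|\sum_iH_i^*G_i\Big\|\lesssim\frac{BL}{\sqrt{nm}}\lesssim B^{-4}\delta_n.$$

The last inequality uses $\delta_n\ge\sqrt{a_nb_n}$ and $\sqrt{na_n}\asymp B^6$.

Next, $h$ is a multiple of the norm, and $s$ is the Rayleigh quotient of an operator of norm at most $L$. Thus

$$|\dot h|^2+h|\ddot h|\lesssim b_n\|\Delta\|^2,\qquad h^2(|\dot s|^2+|\ddot s|)\lesssim L^2b_n\|\Delta\|^2.$$

These bounds hold at every nonzero point of the line $\beta+t\Delta$. On that line, Lemma A3 and the chain rule give

$$|\ddot D|\lesssim B\{\langle Z,\Delta\rangle^2+(\|U\|^2+L^2b_n)\|\Delta\|^2\}.$$

The first derivative is continuous at the origin, again by Lemma A3. By Lemma A2, the derivative of $t\mapsto\mathbb G(\beta+t\Delta)$ is therefore Lipschitz with constant $O_p(B^2)\Gamma^2$. A difference quotient with $t=B^{-3}$ yields

$$|\dot{\mathbb G}(\beta)|\lesssim B^3\Xi(1+\|\Delta\|^2)+B^{-3}O_p(B^2)\Gamma^2\le O_p(B^{-1})\Gamma^2.$$

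The three steps prove (A.5). If $\|\nabla F(\beta)\|\le\lambda$, then $\dot F(\beta)\le\lambda\|\Delta\|\lesssim\sqrt{\delta_n}\,\Gamma$. Hence $\Gamma^2=O_p(\delta_n)$ simultaneously at all such points. The proof of Theorem 4 below, which uses only (A.5) and the derivative bounds, shows that such a point exists with probability tending to one. ∎

***Proof of Theorem 3.*** Choose $\beta'\in\mathcal N$ with $\|\beta'-\beta_0\|_C\le\bar\rho$. Fix $\beta\in\mathcal N$ with $\|\beta'-\beta\|_C\ge A\bar\rho$, and use the notation of Section 3.2. Implied constants do not depend on $A$ or on this pair. We fix $A$ large and then let $n$ grow.

Write $z=z_1+\nu$, where $z_1=\langle\bar Z_{I_1},g\rangle$ and $\nu$ is independent Gaussian noise. Since $\|g\|\le2R$, Lemma A2 shows that $\varrho=(Ez_1^2)^{1/2}$ lies in $[A\bar\rho/2,2A\bar\rho]$. Given $S$, the variable $z$ is centred normal with standard deviation at least $S\varrho$. By (5), for $A\ge4$,

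$$\Omega:=Ew^2\ge\varrho^2M\big(\sqrt{Ab_n}/\varrho\big)\ge\frac{A^2\bar\rho^{-1/r}}{4n}\ge\frac1n.\tag{A.7}$$

The quantity $\bar\rho$ is bounded by a negative power of $n$. Applying (A.4) to $g^2$, and then A6, gives

$$E\nu^2\lesssim m^{-1}(\|g\|_{\mathcal L_2}^2+m^{-1})=o(b_n/\log n).$$

In particular, $P(|\nu|>\sqrt{b_n})\le n^{-8}$.

Put $\theta=\|\beta'-\beta\|_C/(2A\bar\rho)\ge1/2$. The residual decomposes as

$$Y-\langle V^{(2)},\bar\beta\rangle=\varepsilon+\theta(z-\nu+z')-h\sqrt s\,G,\tag{A.8}$$

where $G$ is independent of $(X,\varepsilon,\nu)$ and

$$z'=\langle Z-\bar Z_{I_1},g\rangle+\theta^{-1}\{\langle Z,\beta_0-\beta'\rangle+\langle Z-\bar Z_{I_2},\bar\beta\rangle\}.$$

Given $S$, the variable $z'$ is centred normal with standard deviation $O(S\bar\rho)$.

We use the Hardy–Littlewood rearrangement inequality in the following form. Let $G_1,G_2$ be centred normal with standard deviations $s_1$ and $s_2>0$, and let $f\ge0$ be nondecreasing. Whatever their joint law,

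$$E|G_1|^jf(|G_2|)\le(s_1/s_2)^jE|G_2|^jf(|G_2|).$$

Applying this conditionally on $S$ gives

$$E|z'w|\lesssim\Omega/A,\qquad E(z'w)^2+E(\nu w)^2\le2Ew^4.$$

The definition of $w$ gives $\sqrt{b_n}E|w|\le A^{-1/2}\Omega$. Splitting at $|\nu|=\sqrt{b_n}$ and using (A.7), we also have

$$E|\nu w|\le A^{-1/2}\Omega+O(n^{-2})\sqrt\Omega\le\{A^{-1/2}+o(1)\}\Omega.$$

We now bound the mean of $\chi$. By (4) and (A.8), averaging its factor $\ell_u$ over $G$ gives

$$\psi(\varepsilon+\theta z)+O(\theta|\nu|+\theta|z'|+h).$$

We have $E\psi(\varepsilon)w=0$ and $\{\psi(\varepsilon+\theta z)-\psi(\varepsilon)\}w\ge2\tau_*\theta w^2$. Since $h\asymp\sqrt{b_n}$,

$$E\chi\ge\theta\Omega\{2\tau_*-O(A^{-1/2})-o(1)\}\ge\tau_*\theta\Omega.\tag{A.9}$$

For the second moment, $|I_2|\ge m/3$ implies $s\le(\gamma/2)\log n$, so $e^sh\lesssim1$. Lemma A3 and (A.8) then give $E\chi^2\lesssim\Omega+\theta^2Ew^4$. Splitting at $|z|=2$ and $|\nu|=1$, and applying A5 with $t=1/\varrho$, we obtain

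$$Ew^4\lesssim\Omega+E[z_1^41(|z_1|>1)]+n^{-4}\lesssim\Omega+\varrho^2M(1/\varrho)\lesssim\Omega.$$

The last step uses $Ab_n\le1$ and (A.7). Hence $E\chi^2\lesssim\theta^2\Omega$.

By Chebyshev's inequality, (A.7), and (A.9), a block average is nonpositive with probability $O\{J/(n\Omega)\}=O(A^{-2})$. This is at most $1/4$ for large $A$. By Hoeffding's inequality, $\beta'$ fails to beat $\beta$ with probability at most $e^{-J/8}$.

Outside an event of probability $|\mathcal N|e^{-J/8}\le\exp(-\bar\rho^{-1/r}/8)$, the point $\beta'$ therefore beats every element at distance at least $A\bar\rho$. It is then unbeaten, and every unbeaten element lies within $(A+1)\bar\rho$ of $\beta_0$. ∎

***Proof of Corollary 1.*** The condition on $m$ is equivalent to $b_n=O(a_n)$. Sufficiency follows from Theorem 2, since an elliptical predictor satisfies A2 with $\kappa=3ES^4$. Conversely, suppose that $b_n/a_n\to\infty$ along a subsequence. Then (6) excludes the rate $a_n$ over $\mathcal P$. Also, $t\to\infty$ in (8), so $\rho_n^2/a_n=M(t)^{-2r/(2r+1)}\to\infty$. Thus (7) excludes it over $\mathcal P_S$. ∎

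***Proof of Theorem 4.*** For finite $m$, the gradients of $\langle V_i,\beta\rangle$, $h(\beta)$, $s(\beta)$, and $\|\beta\|^2$ lie in the span of $\beta$ and the $K_{t_j}$. At the origin, $\nabla F(0)=-\mathbb P_n\psi(Y)V$. The representation follows by induction.

By (A.5), $F$ increases along rays from $\beta_0$ outside a ball of radius $O_p(1)$. Within that ball, Lemma A3 and $r_\tau\ge0$ give $F\ge-O_p(B)$. Hence $F(0)-\inf F=O_p(B)$.

The derivative bounds in Step 3 show that $\nabla F$ is Lipschitz with constant $O\{B(1+\mathbb P_n\|V\|^2)\}=O_p(B)$. For $m=\infty$, the same conclusion follows from $|\psi'|\le2$. With probability tending to one, this constant is at most $B^2$. Each step before termination then decreases $F$ by at least $\lambda^2/(2B^2)$. The number of steps is therefore $O_p(B^3\lambda^{-2})=o_p(n^2)$. ∎
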